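# ESTIMATING STATISTICS OF LLM FORECAST CURVES AT FIXED ACCURACY WITH Θ(log H) CONTINUATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

While a large language model (LLM) decodes, the conditional distribution of its final length or answer changes from token to token. Measuring this *forecast curve* by branching at every prefix takes at least $H$ continuations for a response of $H$ tokens. We show that statistics of the curve can be estimated without measuring it. For every generator with a bounded outcome, the mean of any bounded functional of the response and its curve, Lipschitz in the uniform norm on curves, can be estimated to error $\varepsilon$ from $\exp(\widetilde O(\varepsilon^{-6}))\log H$ continuations. No monotonicity or smoothness of the curve is assumed. One signed dataset serves all such functionals, so it can replace exact token-level labels when selecting a predictor from a finite class. Tokens that move the forecast by at least $\gamma$ can be sampled, and additive statistics of them estimated, at cost $\mathrm{poly}(\log H,1/\gamma,1/\varepsilon)$. Over large vocabularies we prove three lower bounds. Recovering the curve of a given response takes $\Omega(H)$ continuations. The factor $\log H$ is necessary. Some functionals take $\Omega(\min\{H,e^{1/(80\varepsilon)}\})$ continuations.

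## 1 INTRODUCTION

Many decisions about a running LLM request depend on how it will end. Serving systems forecast the remaining length (Shahout et al., 2025), process reward models forecast correctness (Wang et al., 2024), and interpretability studies follow the distribution of the final answer (Bigelow et al., 2024). In each case the target is a conditional expectation given the current prefix. Its values along a response form a curve that is never directly observed.

Branching is the standard way to observe it. Forking Paths Analysis resamples at every token (Bigelow et al., 2024), and later work lowers the cost by smoothing between change points (Bigelow et al., 2026). OmegaPRM (Luo et al., 2024) and Pivotal Token Search (Abdin et al., 2024) use binary search, which is reliable when the curve is nearly monotone. BranD (Anonymous, 2027) divides a continuation budget among prefixes to train a length predictor. Its analysis compares the learner with one that has exact conditional labels, in a linear model with fixed features and a fixed pool of origins.

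These works leave a basic question open: *how many continuations does it take to learn what exact labels at every token would tell us?* We may want to know how often a predictor is badly wrong at some point during decoding, or which tokens decide the outcome. The obstacle is that a forecast can jump at one token and return at the next. On a given response, such an excursion may be visible only by branching at exactly that token.

We show that this obstacle applies to individual responses but not to their distribution. The curve is a martingale, so an excursion that vanished on one future would have persisted on a noticeable fraction of the others, where a search can detect it. We obtain three results. (i) *Signed supervision:* at fixed accuracy, every bounded Lipschitz statistic of the curve can be estimated with $O(\log H)$ continuations. (ii) *Fork sampling:* the tokens that move the forecast substantially can be sampled with the correct frequencies, at a cost polynomial in $\log H$ and the inverse accuracies. (iii) *Limits:* over large vocabularies, the logarithm is optimal, an exponential dependence on accuracy in (i) is unavoidable for long horizons, and any fixed number of sampling rounds needs $H^{\Omega(1)}$ continuations.

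## 2 PROBLEM FORMULATION

**Forecast Curves.** A generator over a finite vocabulary produces a response $\omega=(v_0,\dots,v_H)$, where $v_t$ is the prefix of length $t$ and $H\ge2$. A random prompt counts as the first token, and finished responses are padded. We write $P(v)$ for the probability of visiting $v$ and $|v|$ for its length. Each response has an outcome $Y$ in a convex set $\mathcal C$ of Euclidean diameter at most one, in any dimension. The forecast curve is

$$M_t=M(v_t)=\mathbb E[Y\mid v_t],\qquad t=0,\dots,H .$$

For a response length $L\le H$, take $Y=H^{-1/2}(\mathbb 1\{L\le r\})_{r=0}^{H-1}$. Then $\|f-M(v)\|^2$ is the squared-CDF error of a forecast $f$, divided by $H$. Rewards in $[0,1]$ and rescaled one-hot answers are other examples.

**Branching Access.** A *call* selects the root or any observed prefix and returns an independent continuation with its outcome. Calls may be adaptive, and nothing else is known about the generator.

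**Statistics.** A *statistic* is a function $\Phi(\omega,m)\in[-1,1]$ of a response and a curve $m\in\mathcal C^{H+1}$ such that

$$|\Phi(\omega,m)-\Phi(\omega,m')|\le\max_t\|m_t-m'_t\| .$$

Its dependence on the text is arbitrary. The goal is to estimate $\bar\Phi=\mathbb E\,\Phi(\omega,M)$. Two examples are the largest revision, $\frac12\max_t\|m_t-m_{t-1}\|$, and the worst-token error of a $\mathcal C$-valued predictor, $\frac12\max_t\|f(v_t)-m_t\|^2$. A prefix $v_t$ is a *$\gamma$-fork* if $\|M_t-M_{t-1}\|\ge\gamma$.

**Key Challenge.** Under a time-averaged squared loss, the realized outcome can stand in for $M_t$ during training. It cannot do so for a general statistic. The direct remedy labels all $H$ prefixes, and Theorem 3(a) shows that labeling a given response cannot be made sublinear. An efficient estimator must therefore account for excursions that it never sees.

## 3 OUR APPROACH

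We first describe a search that sometimes detects a movement of the curve (Section 3.1). We then cancel its misses with signed weights (Section 3.2) and give a separate, unsigned sampler for forks (Section 3.3). Section 3.4 states the guarantees.

A *label* $\mu(v)$ is the mean outcome of a batch of continuations from $v$ that are used for nothing else. It is computed on first request and stored. By Lemma 1, we may treat $\mu$ as a fixed function with $\|\mu(v)-M(v)\|\le\xi$ everywhere, for a chosen tolerance $\xi$.

### 3.1 SEARCHING ONE FUTURE

Fix $\gamma\in(0,1)$ and $\xi=\gamma/32$. For an origin $o$ of length $s$ and a response through $o$, define

$$d_t=\|M_t-M(o)\|,\qquad \tau=\min\{t>s:d_t>\gamma\},$$

with $\min\varnothing=\infty$. A *test* of time $t$ draws $O(\gamma^{-2})$ fresh continuations from each of $v_t$ and $o$. It answers *high* if the two mean outcomes are more than $\gamma/2$ apart, and *low* otherwise. By Chebyshev's inequality, we can choose the batch size so that the probability $p_t$ of *high* satisfies

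$$p_t<\tfrac1{400}\ \text{ if } d_t\le\gamma/4,\qquad p_t>\tfrac{399}{400}\ \text{ if } d_t\ge3\gamma/4. \tag{1}$$

The search returns $T=\infty$ if $s=H$. Otherwise it has three steps.

1. **Walk.** Take the binary search tree of intervals rooted at $(s,H]$, with an infinite chain of copies below each leaf. Make $2\lceil\log_2H\rceil$ moves from the root. At $(a,b]$, test $a$ and $b$. Unless the answers are (low, high), move to the parent, or stay if at the root. Otherwise move down: to the next copy if $b=a+1$, and else to $(a,c]$ or $(c,b]$ according as the midpoint $c$ tests high or low. The final right endpoint is the first candidate.
2. **Arms.** Regard each tested time as an arm. A pull runs its test twice and pays one if the answers differ. Median elimination, with accuracy $1/100$ and failure probability $1/3$, selects the second candidate.
3. **Check.** Choose a candidate $t$ by a fair coin. Return $T=t$ if $\|\mu(v_t)-\mu(o)\|>\gamma/8$, and $T=\infty$ otherwise.

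Given $n$ arms with rewards in $[0,1]$, median elimination uses $O(n\alpha^{-2}\log(1/\delta))$ pulls and returns an arm whose mean is within $\alpha$ of the best with probability at least $1-\delta$ (Even-Dar et al., 2006). The search thus uses $O(\gamma^{-2}\log H)$ calls and two labels.

### 3.2 SIGNED SUPERVISION FROM BRANCHING FUTURES

**Marks.** For $v$ strictly extending $o$, let

$$\nu_o(v)=\mathbb P\big(T=|v|\ \big|\ v\big),$$

averaging over the future of $v$ and the randomness of the search. Fix an integer $k$. Along a response, *mark* each pair $(t,i)$, with $s<t\le H$ and $i\in[k]$, independently with probability $\nu_o(v_t)$. Order pairs lexicographically. Let $\sigma$ be the time of the first mark and put $F_o(v)=\mathbb P(\sigma<\infty,\ v_\sigma=v\mid o)$.

The marks exist only in the analysis. They are useful because $\nu_o$ depends only on the prefix, so an excursion earns marks even if it later disappears. For large $k$, the first mark usually arrives by time $\tau$.

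**Sampling Marks.** Start a *chain* at the pair $(s,k)$ and prefix $o$. To take a step, continue the current prefix, run the search with origin $o$ on the result, and draw $i'$ uniformly from $[k]$. If $T<\infty$ and $(T,i')$ exceeds the current pair, move to that pair and the prefix $v_T$. Otherwise the chain dies.

The chain samples increasing tuples of marks but cannot tell whether a mark is the first. We correct for this with a polynomial. Let $\rho=2k/(2k+1)$, fix a degree $D$, and define

$$\varphi_j(n)=\sum_{i=0}^j\binom ji\binom ni\Big(-\frac1{2k}\Big)^i,\qquad q(n)=\sum_{j=0}^D(1-\rho)\rho^j\varphi_j(n)=:\sum_{i=0}^Dc_i\binom ni. \tag{2}$$

Put $\kappa=\sum_i|c_i|k^{i+1}$. The *signed step* from $o$ draws $i$ with probability $|c_i|k^{i+1}/\kappa$ and runs the chain for $i+1$ steps. It returns the final prefix with weight $\kappa\,\mathrm{sign}(c_i)$, or weight zero if the chain dies. Let $\widetilde F_o(v)$ be the expected weight that it places on $v$.

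**Assembling a Curve.** Set $\sigma_0=0$. Let $\sigma_{j+1}$ be the first mark time for origin $v_{\sigma_j}$, using fresh marks, and let $J$ count the finite $\sigma_j$ with $j\ge1$. Let $m^{(j)}$ be the step curve that equals $\mu(v_{\sigma_i})$ on $[\sigma_i,\sigma_{i+1})$ for $i<j$, and $\mu(v_{\sigma_j})$ from $\sigma_j$ on. For a cutoff $K$,

$$\Phi(\omega,m^{(J\wedge K)})=\Phi(\omega,m^{(0)})+\sum_{j=1}^K\mathbb 1\{J\ge j\}\big[\Phi(\omega,m^{(j)})-\Phi(\omega,m^{(j-1)})\big]. \tag{3}$$

The sampler picks one of these $2K+1$ terms uniformly. For a term with index $j$ (the first has index zero), it takes $j$ consecutive signed steps from the root and continues the last prefix to a response $\omega$. It outputs $\omega$, the curve appearing in that term, and a weight $W$. This weight is $2K+1$ times the sign of the term times the product of the step weights. If a chain dies, it outputs $W=0$ with any response and curve.

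### 3.3 SAMPLING FORKS

Insert an idle step after each token and pad, so that times run over $0,\dots,2^\ell-1$ with $\ell=O(\log H)$ and real tokens occur at odd times. Let $r(t)$ be the number of ones in the binary expansion of $t$. The *checkpoints* of $t$ are the $r(t)$ earlier times obtained by keeping only its leading $i$ ones, for $0\le i<r(t)$. Put $\eta=\gamma/(4\ell)$ and $\xi=\eta/8$.

**Anchors.** The root is an anchor. For $t\ge1$, let $o$ be the last anchor among the prefixes at the checkpoints of $t$. Then $v_t$ is an anchor, and a *child* of $o$, if

$$\|\mu(v_t)-\mu(o)\|>r(t)\,\eta .$$

**Finding Children.** Let $o$ be an anchor at time $s$. Let $2^h$ be the largest power of two dividing $s$, with $h=\ell$ if $s=0$. Given a response through $o$, run the following scan once for each $r\in[\ell]$. Start with $x=s$. For $j=h-1,\dots,0$, examine $c=x+2^j$, and set $x=c$ if $\|\mu(v_c)-\mu(o)\|\le(r-\frac12)\eta$.

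A child of $o$ is *found* if its time is examined. The labels already requested determine which examined prefixes are children.

**Replication.** Start with one particle at the root. A particle at $o$ draws one continuation and scans it. For each child $v$ found, it draws fresh continuations from $v$ and repeats the scans from $o$ until $v$ is found again. It creates one new particle at $v$ per attempt.

Return nothing if more than $Z$ particles are created in total. Otherwise draw an index uniformly from $[Z]$. Return the prefix of the particle with that index if it exists and is a *labeled fork*, meaning that its time $t$ is odd and $\|\mu(v_t)-\mu(v_{t-1})\|>3\gamma/4$. In all other cases return nothing.

### 3.4 THEORETICAL JUSTIFICATION

**Theorem 1 (Signed supervision).** *For $\varepsilon\in(0,1/2)$, the sampler of Section 3.2 can be tuned, using only $\varepsilon$ and $H$, as follows. It always makes at most $\mathrm{poly}(1/\varepsilon)\log H$ calls, and its weight satisfies*

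$$|W|\le B_\varepsilon=\exp\big(O(\varepsilon^{-6}\log^2(1/\varepsilon))\big).$$

*For every generator and every statistic $\Phi$, its output $(W,\omega,m)$ satisfies*

$$\big|\mathbb E[W\,\Phi(\omega,m)]-\bar\Phi\big|\le\varepsilon .$$

The sampler does not use $\Phi$, so its output is a reusable dataset.

**Corollary 1 (Learning as if from exact labels).** *Given any $n$ statistics, $\exp(\widetilde O(\varepsilon^{-6}))\log H\log(2n/\delta)$ calls suffice to estimate all their means within $\varepsilon$ with probability $1-\delta$. With the same order of calls, one can select from any $n$ $\mathcal C$-valued predictors an $\hat f$ such that, with probability $1-\delta$,*

$$\mathbb E\max_t\|\hat f(v_t)-M_t\|^2\le\min_f\mathbb E\max_t\|f(v_t)-M_t\|^2+\varepsilon .$$

The predictors may be nonlinear and misspecified, and any other loss that is a statistic may be used. For forks, the exponential factor disappears.

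**Theorem 2 (Fork sampling).** *For $\gamma,\varepsilon\in(0,1)$, the procedure of Section 3.3 can be tuned so that $Z$ and the number of calls are $\mathrm{poly}(\log H,1/\gamma,1/\varepsilon)$ and the following holds. For every generator there is a $[0,1]$-valued function $u$ on prefixes, equal to one on $\gamma$-forks and zero outside the $(\gamma/2)$-forks, such that*

$$\sum_v\big|Z\,\mathbb P(\text{output}=v)-u(v)P(v)\big|\le\varepsilon .$$

**Corollary 2 (Learning where to branch).** *Let $\psi:[0,1]\to[0,1]$ be 1-Lipschitz and vanish on $[0,\gamma]$. Given $n$ rules $g$ mapping prefixes to $[0,1]$, all the scores*

$$\mathbb E\sum_{t=1}^Hg(v_{t-1})\,\psi(\|M_t-M_{t-1}\|)$$

*can be estimated within $\varepsilon$, with probability $1-\delta$, from $\mathrm{poly}(\log H,1/\gamma,1/\varepsilon)\log(2n/\delta)$ calls.*

## 4 LOWER BOUNDS

**Theorem 3 (Limits of branching).** *Let $H\ge6$ and $\varepsilon\le1/40$, and let the vocabulary be sufficiently large in terms of $H$ and $\varepsilon$. Consider an algorithm that makes at most $N$ calls and must work for every generator with outcomes in $\{0,1\}$.*

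*(a) Suppose that, given a sampled response, it outputs a curve with $\max_t|m_t-M_t|<1/8$ with probability at least $9/10$. Then $N=\Omega(H)$.*

*(b) Suppose that it estimates the mean largest-revision statistic within $\varepsilon$ with probability at least $2/3$. Then $N\ge\log_2H-2$. If it makes its calls in $r$ parallel rounds, then $(N+1)^r\ge H/4$.*

*(c) There is a statistic, depending only on the curve, whose mean it can estimate within $\varepsilon$ with probability $2/3$ only if $N=\Omega(\min\{H,e^{1/(80\varepsilon)}\})$.*

By Corollary 1 and part (b), the worst-case cost of estimating a statistic is $\Theta(\log H)$ for each fixed $\varepsilon\le1/40$. Part (a) gives an exponential separation between measuring one curve and estimating statistics of curves. Part (c) shows that the polynomial cost in Corollary 2 cannot extend to all statistics.

The bounds also apply to length prediction, with different constants. Double the horizon and let the binary outcome decide whether the response ends at $H$ or $2H$. This scales all forecast distances by $1/\sqrt2$.

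## 5 CONCLUSION AND FUTURE WORK

At fixed accuracy, $\Theta(\log H)$ adaptive continuations are sufficient, and in the worst case necessary, to estimate a bounded Lipschitz statistic of the token-level forecast curve. Large forks can be sampled at polylogarithmic cost.

The exponent in $\varepsilon$ remains open between $\Omega(1/\varepsilon)$ and $\widetilde O(\varepsilon^{-6})$. Our lower bounds use large vocabularies. The constants and polynomial degrees in our upper bounds are too large for direct use at current horizons, and we report no experiments. A practical version of the fork sampler is the natural next step.

## A RELATED WORK AND DISCUSSION

**Measuring Forecast Curves.** Bigelow et al. (2024) introduced token-by-token resampling and identified its cost as a main limitation. Gonzàlez i Català et al. (2026) measure curves on a regular grid. Bigelow et al. (2026) obtain empirical savings on curves that are smooth between sparse change points. Luo et al. (2024) and Abdin et al. (2024) bisect a given response, and Lei et al. (2026) choose branch points from probes of the model's belief. These methods examine individual responses, where Theorem 3(a) rules out a sublinear worst-case guarantee of uniform recovery from calls alone. We know of no earlier bound sublinear in $H$ for general statistics of arbitrary curves.

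**Sampling with Restarts.** Our access model is close to the Markov chains with rewinding of Azarmehr et al. (2026), who identify the initial state of a known chain and count single transitions. Work on repeatedly nested expectations (Syed & Wang, 2023) optimizes the dependence on accuracy at fixed depth. Our problem has one level of nesting but $H$ inner expectations.

**Borrowed Tools.** The backtracking walk is due to Feige et al. (1994). Noisy binary search over monotone coins was studied by Karp & Kleinberg (2007) and by Gretta & Price (2024), who also reduce to a short candidate list. The cumulative sum of $\nu_o$ is the dual optional projection of the random time $T$ (Azéma, 1972). Equation (2) is a form of approximate inclusion–exclusion (Linial & Nisan, 1990), and replication uses inverse sampling (Haldane, 1945). The proof of Theorem 3(c) applies the Edwards & Sokal (1988) coupling to a broadcast process (Evans et al., 2000).

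## B PROOFS

### B.1 LABELS AND MARTINGALE BOUNDS

**Lemma 1 (Labels).** *Suppose that a procedure requests at most $Q$ labels, each using $O(\xi^{-2}\log(2Q/\delta))$ calls. Except with probability $\delta$, it coincides with a run using a random function $\mu$, independent of its other randomness, that satisfies $\|\mu(v)-M(v)\|\le\xi$ for all $v$.*

*Proof.* The mean of $n$ outcomes has expected error at most $n^{-1/2}$. By McDiarmid's inequality, its error exceeds $n^{-1/2}+x$ with probability at most $e^{-2nx^2}$. Choose $n$ so that the error exceeds $\xi$ with probability at most $\delta/Q$.

Draw a batch in advance at every prefix. Let $\mu(v)$ be the batch mean if its error is at most $\xi$, and $M(v)$ otherwise. A batch is independent of everything that precedes its first request, so a union bound over requests applies. □

**Lemma 2 (Persistence and energy).** *For a prefix $v_t$, a unit vector $e$ and $x\in(0,1]$,*

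$$\mathbb P\big(\langle M_{t'}-M_t,e\rangle>-x\ \text{ for all }t'\ge t\ \big|\ v_t\big)\ge x/2 .$$

*For stopping times $t\le\sigma_0\le\sigma_1\le\dots\le H$, possibly randomized without knowledge of future tokens, $\sum_j\mathbb E[\|M_{\sigma_{j+1}}-M_{\sigma_j}\|^2\mid v_t]\le1$.*

*Proof.* The martingale $\langle M_{t'}-M_t,e\rangle$ starts at zero and is at most one. Stop it when it first falls to $-x$ or below. If $p$ is the probability that this never happens, then $0\le p-x(1-p)$, so $p\ge x/2$. For the second claim, the increments are orthogonal, so the sum is at most $\mathbb E[\|Y-M_t\|^2\mid v_t]\le1$. □

In Sections B.2 and B.3 we condition on $\mu$.

### B.2 THE FIRST MARK

**Lemma 3 (Search).** *If $T<\infty$, then $d_T\ge\gamma/16$. On a random continuation of $o$, $\mathbb P(T\le\tau\mid v_\tau)\ge\gamma/32$ whenever $\tau<\infty$.*

*Proof.* The first claim follows from the final check and $2\xi=\gamma/16$. That check also accepts every candidate with $d_t>\gamma/4$.

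Apply Lemma 2 at time $\tau$ in the direction $M_\tau-M(o)$, with $x=\gamma/4$. With conditional probability at least $\gamma/8$, we have $d_t>3\gamma/4$ for all $t\ge\tau$. Fix such a response. It suffices to show that, with probability at least $1/4$, the chosen candidate satisfies $t\le\tau$ and $d_t>\gamma/4$.

Call a time *truly high* if $p_t\ge1/2$, and *truly low* otherwise. Call it *ambiguous* if $p_t\in[0.01,0.99]$. A node $(a,b]$ is *valid* if $a$ is truly low and $b$ is truly high. The root is valid. Consider an ideal walk in which ambiguous times always give their true answer. It can be coupled with the actual walk until an ambiguous time is tested.

Let $\Psi$ be the depth of the current node minus twice the number of invalid nodes on its path from the root, including itself. A move with all tests correct goes down from a valid node to a valid node, or up from an invalid node. Either way $\Psi$ increases by one. Any move lowers $\Psi$ by at most one.

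Put $n=\lceil\log_2H\rceil$. Each ideal move contains an error with probability at most $0.03$. By Markov's inequality, with probability at least $3/4$, fewer than $n/4$ of the $2n$ moves do, and then $\Psi>n$ at the end. Nodes of the original tree and copies of invalid leaves have $\Psi\le n$. So the ideal walk ends at a copy of a valid leaf $(b-1,b]$. By (1), $d_b>\gamma/4$ and $b-1<\tau$.

Hence, with probability at least $3/4$, either the first candidate is good or an ambiguous time was tested. In the latter case some arm has mean $2p_t(1-p_t)\ge0.0198$. With probability at least $2/3$, the selected arm has mean at least $0.0098$. By (1), it then satisfies $\gamma/4<d_t<3\gamma/4$, and so $t<\tau$. Including the fair coin, the success probability is at least $\frac34\cdot\frac23\cdot\frac12=\frac14$. □

**Lemma 4 (Coverage).** *Almost surely, every marked time $t$ has $d_t\ge\gamma/16$. Moreover, $\mathbb P(\tau<\sigma\mid o)\le32/(\gamma k)$.*

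*Proof.* By Lemma 3, $\nu_o(v_t)>0$ implies $d_t\ge\gamma/16$.

Let $A_t=\sum_{s<t'\le t}\nu_o(v_{t'})$, which is nondecreasing and determined by $v_t$. Given a response with $\tau<\infty$, the probability of no mark up to $\tau$ is at most $e^{-kA_\tau}$. Run the search on the same response. Lemma 3 and the definition of $\nu_o$ give

$$\frac\gamma{32}\,\mathbb E\big[\mathbb 1_{\{\tau<\infty\}}e^{-kA_\tau}\big]\le\mathbb E\big[\mathbb 1_{\{T\le\tau<\infty\}}e^{-kA_\tau}\big]\le\mathbb E\big[\mathbb 1_{\{T<\infty\}}e^{-kA_T}\big]=\mathbb E\sum_{t>s}\nu_o(v_t)e^{-kA_t}.$$

The last sum is $\sum_t(A_t-A_{t-1})e^{-kA_t}$, which is at most $\int_0^\infty e^{-kx}\,dx=1/k$. □

**Lemma 5 (Signed step).** *We have $\kappa\le k2^D$ and, for every origin $o$,*

$$\sum_v|\widetilde F_o(v)-F_o(v)|\le2\sqrt{2k+1}\,\rho^{(D+1)/2}.$$

*Proof.* By (2), $\kappa=k\sum_{j\le D}(1-\rho)\rho^j(3/2)^j\le k2^D$.

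The chain moves from $(v_t,i)$ to a later $(v_{t'},i')$ with probability $P(v_{t'}\mid v_t)\,\nu_o(v_{t'})/k$. This includes the case $t'=t$ and $i'>i$. Marks are independent given the response. Multiplying transition probabilities therefore gives, for any function $g$ and $j\ge1$,

$$k^j\,\mathbb E\big[g(\text{prefix after }j\text{ steps});\ \text{alive}\big]=\mathbb E\sum_{\text{marks }x_1<\dots<x_j}g(v_{x_j}), \tag{4}$$

where $v_x$ is the prefix at the time of mark $x$.

Let $R$ be the number of marks. Taking $g=1$ gives $\mathbb E\binom Rj\le k^j$. Thus $\mathbb E(1+\frac1{2k})^R\le2$, and $\mathbb P(R>n)\le2\rho^n$.

List the marks as $y_0<\dots<y_{R-1}$. Exactly $\binom ni$ increasing tuples of length $i+1$ end at $y_n$. With $e(n)=\mathbb 1\{n=0\}$, equation (4) yields

$$\sum_v\widetilde F_o(v)g(v)=\mathbb E\sum_{n<R}q(n)\,g(v_{y_n}),\qquad\sum_vF_o(v)g(v)=\mathbb E\sum_{n<R}e(n)\,g(v_{y_n}).$$

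Maximizing the difference over $|g|\le1$ gives

$$\sum_v|\widetilde F_o(v)-F_o(v)|\le2\sum_{n\ge0}\rho^n|q(n)-e(n)|. \tag{5}$$

The $\varphi_j$ are the Meixner polynomials with parameters $(1,\rho)$. They satisfy

$$\sum_{n\ge0}\rho^n\varphi_j(n)\varphi_{j'}(n)=\mathbb 1\{j=j'\}\,\frac{\rho^{-j}}{1-\rho}$$

(Koekoek et al., 2010, §9.10). Since $\varphi_j(0)=1$, the polynomial $q$ is the orthogonal projection of $e$ onto $\varphi_0,\dots,\varphi_D$ under the weight $\rho^n$. Consequently,

$$\sum_{n\ge0}\rho^n(q(n)-e(n))^2=1-\sum_{j=0}^D(1-\rho)\rho^j=\rho^{D+1}.$$

Apply Cauchy–Schwarz to (5), using $\sum_n\rho^n=2k+1$. □

### B.3 PROOF OF THEOREM 1 AND COROLLARY 1

Choose

$$\gamma=\varepsilon/8,\qquad k=\lceil2^{14}\gamma^{-4}\rceil,\qquad K=\lceil512\gamma^{-2}\rceil\,\lceil\log_2(1/\gamma)\rceil .$$

Choose $D=O(\gamma^{-4}\log(1/\gamma))$ so that the error in Lemma 5 is at most $\delta_0=\gamma/(4K^2)$.

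**The Step Curve Is Accurate.** Marks can be drawn online from the current prefix, so the $\sigma_j$ are randomized stopping times. By Lemma 4, consecutive finite ones have forecasts at least $\gamma/16$ apart. By Lemma 2, given the history at any $\sigma_j$, the expected number of later finite ones is at most $256/\gamma^2$. In particular, $\mathbb EJ\le256/\gamma^2$. Applying Markov's inequality to successive blocks of $\lceil512\gamma^{-2}\rceil$ stopping times gives $\mathbb P(J>K)\le\gamma$.

Say that stage $j$ *fails* if the curve moves more than $\gamma$ from $M_{\sigma_j}$ strictly before $\sigma_{j+1}$. By Lemma 4, some stage fails with probability at most

$$(1+\mathbb EJ)\,\frac{32}{\gamma k}\le\gamma .$$

If $J\le K$ and no stage fails, then $\max_t\|m^{(J\wedge K)}_t-M_t\|\le\gamma+\xi\le2\gamma$. Therefore

$$\big|\mathbb E\,\Phi(\omega,m^{(J\wedge K)})-\bar\Phi\big|\le2\gamma+2\cdot2\gamma=6\gamma .$$

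**The Signed Sampler Reproduces It.** On $\{J\ge j\}$, the law of $(v_{\sigma_1},\dots,v_{\sigma_j})$ is the product of $j$ kernels $F$. Given these prefixes, $\omega$ is an ordinary continuation of the last one. The expectation $\mathbb E[W\Phi(\omega,m)]$ is exactly the expectation of (3) with each $F$ replaced by $\widetilde F$.

Each $F_o$ has mass at most one. The replacement thus changes a $j$-fold product by at most $(1+\delta_0)^j-1\le2K\delta_0$ in $\ell_1$. Over the $2K$ affected terms, the total change is at most $4K^2\delta_0=\gamma$.

**Weights and Cost.** We have $|W|\le B_\varepsilon:=(2K+1)(k2^D)^K$, and $\log B_\varepsilon=O(\varepsilon^{-6}\log^2(1/\varepsilon))$. The sampler runs at most $K(D+1)$ searches and requests $O(KD)$ labels.

Now average over $\mu$ and apply Lemma 1 with failure probability $\gamma/(2B_\varepsilon)$. This adds at most $\gamma$ to the bias and costs $\mathrm{poly}(1/\varepsilon)$ calls. The total bias is at most $8\gamma=\varepsilon$, and the total number of calls is $\mathrm{poly}(1/\varepsilon)\log H$. □

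For Corollary 1, run the sampler at accuracy $\varepsilon/8$, with fresh labels in every run. Average $W\Phi(\omega,m)$ over $O(B_{\varepsilon/8}^2\,\varepsilon^{-2}\log(2n/\delta))$ runs. By Hoeffding's inequality, all $n$ estimates are within $\varepsilon/4$ with probability $1-\delta$.

The function $\frac12\max_t\|f(v_t)-m_t\|^2$ is a statistic because $\mathcal C$ has diameter at most one. Minimizing its estimate over $f$ gives the second claim. □

### B.4 PROOF OF THEOREM 2 AND COROLLARY 2

Condition on $\mu$. Let $o$ be the last anchor among the checkpoints of $t$. By the definition of anchors, every checkpoint $c$ of $t$ at or after $o$ satisfies

$$\|\mu(v_c)-\mu(o)\|\le(r(t)-1)\eta. \tag{6}$$

**Labeled Forks Are Anchors.** For odd $t$, the last checkpoint is $t-1$. If $v_t$ is a labeled fork, then (6) gives

$$\|\mu(v_t)-\mu(o)\|>3\gamma/4-\ell\eta=\gamma/2>r(t)\eta .$$

Since $2\xi<\gamma/4$, every $\gamma$-fork is a labeled fork, and every labeled fork is a $(\gamma/2)$-fork.

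**Anchors Are Few.** Let $v_t$ be an anchor with last checkpoint $c$. By (6), $\|\mu(v_t)-\mu(v_c)\|>\eta$, so $\|M_t-M_c\|\ge\eta/2$. The intervals $(c,t]$ have $\ell$ possible lengths, and those of equal length are disjoint. For proper descendants of an anchor, these intervals start no earlier than that anchor. By Lemma 2, a continuation of any anchor therefore contains, in expectation, at most

$$\Lambda=1+4\ell/\eta^2$$

of its descendants, counting the anchor itself.

**Children Are Found.** Let $v_t$ be a child of $o$ and put $r=r(t)$. Apply Lemma 2 in the direction $\mu(v_t)-\mu(o)$ with $x=\eta/4$. With probability at least $\eta/8$, every $t'\ge t$ satisfies

$$\|\mu(v_{t'})-\mu(o)\|>r\eta-\eta/4-2\xi=(r-\tfrac12)\eta .$$

On this event, consider the scan with parameter $r$. At a bit above the lowest one of $t$, it examines a checkpoint of $t$ if that bit of $t$ is one, and accepts it by (6). If that bit is zero, it examines a time after $t$ and rejects it. It therefore goes on to examine $t$. So the probability $\nu(v_t)$ of finding $v_t$, given $v_t$, is at least $\eta/8$.

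**Replication Has the Correct Mean.** Consider the process without the cap $Z$. A particle at $o$ finds a child $v$ with probability $P(v\mid o)\nu(v)$. It then creates a geometric number of particles with mean $1/\nu(v)$. By induction, the expected number of particles at any anchor $v$ is exactly $P(v)$. Likewise, each particle has expected total progeny at most $\Lambda$, itself included.

Let $S$ be the total number of particles. The number $X$ of immediate offspring of one particle is a sum of at most $\ell^2$ geometric variables, each with second moment at most $128/\eta^2$. Hence $\mathbb EX^2\le128\ell^4/\eta^2$.

Reveal offspring one particle at a time. Each step changes the conditional mean of $S$ by a martingale difference with conditional variance at most $\Lambda^2\cdot128\ell^4/\eta^2$. The expected number of steps is at most $\Lambda$. Thus

$$\mathbb ES^2\le\Gamma:=\Lambda^2+128\Lambda^3\ell^4/\eta^2 .$$

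**The Cap.** Take $Z=\lceil2\Gamma/\varepsilon\rceil$. For a labeled fork $v$, the quantity $Z\,\mathbb P(\text{output}=v)$ is the expected number of particles at $v$ on the event $\{S\le Z\}$. The total deficit relative to $P(v)$ is at most $\mathbb E[S\,\mathbb 1\{S>Z\}]\le\Gamma/Z\le\varepsilon/2$.

Every scanned continuation is either a particle's own continuation or an attempt that creates a particle. So there are $O(Z)$ of them, and $O(Z\ell^2)$ labels are requested. Apply Lemma 1 with failure probability $\varepsilon/(4Z)$, which adds at most $\varepsilon/2$ to the error. Finally, let $u(v)$ be the probability over $\mu$ that $v$ is a labeled fork. □

For Corollary 2, run the procedure at accuracy $\varepsilon/4$. When it returns $v_t$, estimate $M_t$ and $M_{t-1}$ from $\lceil(8Z/\varepsilon)^2\rceil$ fresh calls each. Record $Z\,g(v_{t-1})\,\psi(\|\widehat M_t-\widehat M_{t-1}\|)$, or zero if nothing is returned. Since $u=1$ wherever $\psi$ is nonzero, the bias is at most $\varepsilon/2$. The record lies in $[0,Z]$, so Hoeffding's inequality completes the proof. □

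### B.5 PROOF OF THEOREM 3

We may assume $N\le H$. We describe each instance as a finite Markov chain with rational transition probabilities, whose final state determines $Y$. In the *blind experiment*, the algorithm can restart the chain at any node it has generated but sees only outcomes.

**Hiding the States.** Let the vocabulary size $A$ be a large multiple of all denominators, and make tokens uniform on $[A]$. At each prefix draw an independent uniform permutation $\pi$ of $[A]$. After token $x$, determine the next state from $\pi(x)$, using a fixed partition of $[A]$ with the required transition proportions.

Every realization of the permutations gives a generator whose forecast curve is exactly that of the chain. The pairs $(x,\pi(x))$ drawn at a prefix can be coupled with independent uniform pairs, failing with probability at most $2(N+1)/A$ per draw. With independent pairs, tokens carry no information about states. For large $A$, the actual experiment can thus be simulated from the blind one up to total variation $1/100$. In parts (b) and (c), a successful estimator must therefore distinguish our two blind experiments with advantage at least $1/4$.

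**A Chain with Excursions.** Let $n=\lfloor(H-2)/2\rfloor$ and divide the first $2n$ steps into $n$ slots of two steps. An *active* chain has forecast $1/2$ at the start of a slot. With probability $\lambda$ it *spikes* at the first step, moving to $1/2\pm\gamma$ with a fair sign. Otherwise it remains at $1/2$ for both steps.

After a spike, it is absorbed at the nearer of $0$ and $1$ with probability $2\gamma$, and otherwise returns to $1/2$. A chain still active after all slots draws $Y$ by a fair coin. These values form a martingale, so they are the forecasts.

**Part (a).** Take $\gamma=1/4$ and $\lambda=1/n$, with the final coin at step $2n+1$. Let $E_0$ be the event that the given response has no spike. Let $E_1$ be the event that it has exactly one spike, which returns. Both events have probability at least $1/6$, and a curve with error below $1/8$ distinguishes them.

Given $E_1$, the slot of the spike is uniform. The two conditional blind experiments coincide unless a call starts at the midpoint of that slot on the given response. Their total variation distance is therefore at most $N/n$. The error probability is at least $\frac16(1-N/n)$ and at most $0.11$, so $N\ge n/3$.

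**Part (b).** Draw $t^*$ uniformly from $\{1,\dots,H-1\}$, once for the whole generator. In the first world, the forecast stays at $1/2$ until $Y$ is drawn at step $t^*+1$. In the second, it first moves to $1/4$ or $3/4$, by a fair coin, at step $t^*$. The mean largest-revision statistics are $1/4$ and $3/16$, which differ by more than $2\varepsilon$.

In both worlds, a call from a length below $t^*$ returns a fresh fair bit. A call from a length above $t^*$ repeats the outcome of the call that created its origin. So the worlds can be coupled until a call starts at length exactly $t^*$.

Fix the algorithm's coins and one fair bit per call, and suppose that round $j$ has at most $n_j$ calls. Group the values of $t^*$ not yet hit by the transcript they produce. Within a group, round $j$ hits at most $n_j$ values. It splits the rest into at most $n_j+1$ groups, according to their position among the queried lengths. By induction, at most $\prod_j(n_j+1)-1$ values are ever hit.

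Advantage $1/4$ therefore requires $\prod_j(n_j+1)\ge H/4$. Taking $N$ rounds with $n_j=1$ gives the first claim, and taking $r$ rounds with $n_j=N$ gives the second.

**Part (c).** Put

$$g=\min\{\lfloor1/(5\varepsilon)\rfloor,\,2n\}\ge4,\qquad\gamma=1/g,\qquad\lambda=g/(4n)\le1/2 .$$

Give the chain a hidden sign, which starts at $\chi\in\{\pm1\}$ and flips at each returning spike. An active chain tosses its final coin at step $2n+1$ if its sign is positive, and at step $2n+2$ otherwise. The two worlds are $\chi=1$ and $\chi=-1$.

A curve that is not absorbed during the slots reveals its spikes and final sign, and hence $\chi$. Define $\Phi=\gamma\chi/2$ on such curves and $\Phi=0$ on absorbed ones. Distinct possible curves are at uniform distance at least $\gamma$, so $\Phi$ is 1-Lipschitz on them. It extends to a statistic by McShane's extension theorem and truncation. Absorption has probability at most $2\gamma\lambda n=1/2$. The two means thus differ by at least $\gamma/2>2\varepsilon$.

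Fix the algorithm's coins and give it extra information. Each call reveals its slot of absorption or, if there is none, its sign at time $2n$. A call starting at the midpoint of a slot also reveals the forecast there.

In the final explored tree, call a traversal of a slot *hidden* if it ends active and no call starts at its midpoint. For all other traversals that end active, the transcript determines whether the sign flips. A hidden traversal keeps the sign with weight $\alpha=1-\lambda$ and flips it with weight $\beta=\lambda(1-2\gamma)\le\alpha$.

The algorithm's choices are determined by the transcript. The probability of a transcript $x$ is therefore $c(x)Z_\chi(x)$, where $c(x)$ does not depend on $\chi$. Here $Z_\chi(x)$ sums the product of the weights $\alpha,\beta$ over all flip patterns on hidden traversals that agree with the revealed final signs.

Expand each hidden traversal into two cases. It is *open*, with weight $\alpha-\beta$, and keeps the sign. Or it is *closed*, with weight $\beta$ for each of the two outgoing signs. Call a configuration *connected* if some active node at time $2n$ is joined to the root by a path with no closed traversal.

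In a configuration that is not connected, flip every sign in the root's component. This preserves the weight and all revealed signs, and it exchanges the two values of $\chi$. Such configurations contribute equally to $Z_1(x)$ and $Z_{-1}(x)$. The total variation distance between the worlds is thus at most the larger of their probabilities of being connected.

To bound this probability, generate the expansion after the algorithm has stopped. Close every hidden traversal that flips, and close each other hidden traversal independently with probability $\beta/\alpha\ge\beta$. This reproduces the weights above. There are at most $N$ active nodes at time $2n$, and the path to each has at least $n-N$ hidden traversals. If $N\le n/2$, the probability of being connected is at most

$$N(1-\beta)^{n/2}\le Ne^{-\beta n/2}\le Ne^{-g/16},$$

because $\beta n=g(1-2\gamma)/4\ge g/8$. Advantage $1/4$ therefore requires $N\ge\min\{n/2,\ e^{g/16}/4\}$. By the choice of $g$, this is $\Omega(\min\{H,e^{1/(80\varepsilon)}\})$. □
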